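\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\usepackage[onehalfspacing]{setspace}

\def\d{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\esssup}{\operatorname{ess\,sup}}
\newcommand{\essinf}{\operatorname{ess\,inf}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
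\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{The decomposition principle under independent noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The decomposition principle splits a measure of variability into a between-group part and an expected within-group part. Hu and Wang showed that imposing it for all binary partitions leads to Jensen gaps. We impose it only when the risk is a factor plus independent mean-zero noise. We determine all real-valued, law-invariant, mixture-concave functionals on bounded random vectors in $\R^d$ that satisfy this condition, without assuming continuity or monotonicity. Each is uniquely a sum of four terms: a Jensen gap with a convex generator, a sum of variances of quadratic polynomials, a mixture of centered cumulant generating functions, and a mixture of maximal deviations from the mean. Within this class we identify the functionals that are convex-order consistent, convex, or additive over independent sums. For finite nonnegative functionals on $L^p$, $1\le p<\infty$, satisfying the same axioms, the last two terms vanish, and the second can occur exactly when $p\ge4$. For such functionals and $p<4$, decomposition under independent noise therefore implies decomposition with respect to every $\sigma$-algebra.

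\medskip\noindent\textbf{Keywords}: Jensen gap, decomposition principle, factor models, mixture concavity, additive statistics, L\'evy--Khintchine formula
\end{abstract}

\section{Introduction}

For a function $f:\R^d\to\R$, the \emph{Jensen gap} of a random vector $X$ is
\[
J_f(X)=\E[f(X)]-f(\E[X]).
\]
The variance is the basic example. Its law of total variance is shared by every Jensen gap $\rho=J_f$, in the form of the \emph{decomposition principle}
\begin{equation}\label{eq:DP}
\rho(X)=\rho(\E[X\mid\G])+\E[\rho(X\mid\G)],
\end{equation}
where $\rho(X\mid\G)$ is the value of $\rho$ at the conditional law of $X$ given the $\sigma$-algebra $\G$. \citet{HW26} proved a converse for $d=1$. A law-invariant functional that satisfies \eqref{eq:DP} for every binary $\G$ is a Jensen gap on simple random variables, and also on larger domains under nonnegativity and continuity conditions.

One of their motivations is the separation of systematic from idiosyncratic risk. In many models this separation has a special structure:
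\begin{equation}\label{eq:factor}
X=Y+Z,\qquad Z\text{ independent of }Y,\qquad \E[Z]=0,\qquad \G=\sigma(Y).
\end{equation}
Examples are latent asset returns in credit risk \citep{Gordy03}, log income with permanent and transitory components, regression with independent errors, and wealth exposed to background risk. In \eqref{eq:factor}, all groups have the same distribution up to a shift. The general principle asks for much more, since it also covers groups with unrelated distributions. It is therefore natural to ask which measures of variability obey \eqref{eq:DP} in the models \eqref{eq:factor}, and whether these models alone force a Jensen gap. We call this requirement \emph{independent decomposition}.

The question joins two lines of axiomatic work. Jensen gaps are solutions. So is every law-invariant functional that vanishes on constants and is additive over independent sums, such as $\log\E[e^{X-\E[X]}]$ or the length of the range of $X$. A classification must thus account both for the functionals of \citet{HW26} and for additive statistics of the kind studied by \citet{MPST24}. These two papers are the closest to ours.

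We give the classification for mixture-concave functionals, that is, those for which pooling two populations never produces less than their average variability. On bounded random vectors, the real-valued law-invariant solutions are exactly
\begin{equation}\label{eq:main}
\begin{aligned}
\rho(X)={}&J_f(X)+\sum_{i=1}^k\var(q_i(X))
+\int_{\R^d\setminus\{0\}}\log\E\big[e^{a\cdot(X-\E[X])}\big]\,\nu(\d a)\\
&+\int_{\Sph}\esssup\, u\cdot(X-\E[X])\,\sigma(\d u),
\end{aligned}
\end{equation}
where $f$ is convex, the $q_i$ are quadratic polynomials, $\nu$ is a positive measure integrating $|a|^2\wedge|a|$, and $\sigma$ is a finite positive measure on the unit sphere $\Sph$ (Theorem~\ref{thm:main}). Apart from the existence of the expectation in \eqref{eq:DP}, no regularity is assumed. The second term belongs to neither line of work: $\var(X^2)$ is not a Jensen gap, and it is not additive.

For unbounded risks the answer depends on the number of moments. Let $\rho$ be finite, nonnegative, law-invariant and mixture-concave on $L^p$. If $1\le p<4$, independent decomposition forces a Jensen gap, and hence implies \eqref{eq:DP} for all $\G$. If $4\le p<\infty$, the only additional solutions come from variances of quadratic polynomials (Theorem~\ref{thm:Lp}).

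Section~\ref{s:axioms} states the axioms and introduces the four families in \eqref{eq:main}. Section~\ref{s:char} presents the characterization. Section~\ref{s:special} identifies the solutions with further properties, Section~\ref{s:Lp} treats $L^p$, and Section~\ref{s:concl} concludes. The main proofs are in the appendices.

\textbf{Related technical results in the literature.}
Decomposition over arbitrary subgroups goes back to \citet{Sh80,Sh84}, and a chain rule of this type is used by \citet{CW25} for the excess growth rate. Our results do not contain those of \citet{HW26}, who allow arbitrary intervals of outcomes and, on simple random variables, nonconvex generators. Their induction separates one atom from the rest of a distribution. That operation is not available in \eqref{eq:factor}, and our proof is of a different kind.

For additive functionals of real random variables, \citet{Ma99,Ma04} obtained linear combinations of cumulants from continuity assumptions. \citet{MPST24}, following \citet{GKLT04}, showed that additive statistics on $L^\infty$ that respect first-order stochastic dominance are averages of $a^{-1}\log\E[e^{aX}]$ over $a\in[-\infty,\infty]$. Building on \citet{PST20}, \citet{Wh26} showed that on centered laws in $L^p$, additivity and monotonicity in convex order leave only multiples of the variance. We assume neither additivity nor monotonicity. In the additive case, Theorem~\ref{thm:additive} shows that mixture concavity also leads to cumulant generating functions, in every dimension.

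Several of our tools are borrowed. The passage from conditional positivity to a L\'evy measure, including the iterated Cauchy--Schwarz estimate, follows harmonic analysis on semigroups \citep{BCR84}. Working with fractions and their real characters is familiar from preordered semirings \citep{Fr23}. Lemma~\ref{le:support} combines a Shapley--Folkman argument with the representation of monotone Minkowski-additive functionals; see \citet{Fi76} and \citet{Sc14}. Continuity on $L^p$ is obtained by summing small independent risks, as in \citet{FMT20} and \citet{Wh26}.

\textbf{Notation.}
We fix an atomless probability space and an integer $d\ge1$. The spaces $L^p$ and $L^\infty$ consist of $\R^d$-valued random vectors. The law of $X$ is $\mu_X$, and for law-invariant $\rho$ we also write $\rho(\mu_X)$ for $\rho(X)$. Convolution is denoted by $*$ and the point mass at $x$ by $\delta_x$. The closed ball of radius $R$ about the origin is $\B_R$. We write $X\le_{\rm cx}Y$ if $\E[g(X)]\le\E[g(Y)]$ for all convex $g$.

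\section{Independent decomposition and four families of functionals}\label{s:axioms}

\subsection{The axioms}

Let $\rho$ be a real-valued functional on $L^\infty$ or on $L^p$. In the following conditions, all random vectors belong to the domain of $\rho$. Conditions (M), (ID) and (BD) are used only together with (LI).
\begin{enumerate}[leftmargin=4em]
\item[(LI)] Law invariance: $\rho(X)$ depends only on $\mu_X$.
\item[(M)] Mixture concavity: $\rho(t\mu_X+(1-t)\mu_Y)\ge t\rho(X)+(1-t)\rho(Y)$ for $t\in[0,1]$.
\item[(ID)] Independent decomposition: if $Y$ and $Z$ are independent and $\E[Z]=0$, then $y\mapsto\rho(y+Z)$ is Borel and $\mu_Y$-integrable, and
\[
\rho(Y+Z)=\rho(Y)+\int\rho(y+Z)\,\mu_Y(\d y).
\]
\item[(BD)] Binary decomposition: \eqref{eq:DP} holds whenever $\G$ is generated by one event.
\item[(N)] Nonnegativity: $\rho\ge0$.
\end{enumerate}
Condition (ID) is precisely \eqref{eq:DP} in the model \eqref{eq:factor}. With $Y$ constant and $Z=0$, it shows that $\rho$ vanishes on constants.

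Condition (M) says that learning whether an event occurred does not increase variability on average, which is the classical requirement on a measure of uncertainty \citep{DG62}. A Jensen gap satisfies (M) exactly when its generator is convex; see \citet[Proposition~1]{HW26} for $d=1$. Only mixtures of two laws appear in (M). Jensen's inequality for general mixtures can be strictly stronger \citep{BZ26}, and we do not assume it.

\subsection{Four families of solutions}

\begin{definition}\label{def:adm}
A quadruple $(f,q,\nu,\sigma)$ is \emph{admissible} if
\begin{enumerate}[label=(\alph*)]
\item $f:\R^d\to\R$ is convex;
\item $q=(q_1,\dots,q_k)$ with $k\ge0$ and $q_i(x)=x^\top C_ix+b_i\cdot x$, where $b_i\in\R^d$ and $C_1,\dots,C_k$ are linearly independent symmetric matrices;
\item $\nu$ is a positive Borel measure on $\R^d\setminus\{0\}$ with $\int(|a|^2\wedge|a|)\,\nu(\d a)<\infty$;
\item $\sigma$ is a finite positive Borel measure on $\Sph$.
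\end{enumerate}
The four terms on the right of \eqref{eq:main} are denoted by $J_f(X)$, $V_q(X)$, $\Lambda_\nu(X)$ and $H_\sigma(X)$, in this order. If $k=0$, then $V_q=0$.
\end{definition}

The linear independence in (b) prevents $V_q$ from containing the variance of a linear function, which is already a Jensen gap. The integral $\Lambda_\nu(X)$ converges because, for $|X|\le R$,
\begin{equation}\label{eq:cgf}
0\le\log\E\big[e^{a\cdot(X-\E[X])}\big]\le C_R\,(|a|^2\wedge|a|).
\end{equation}

\begin{proposition}\label{prop:families}
For an admissible quadruple, each of $J_f$, $V_q$, $\Lambda_\nu$ and $H_\sigma$ satisfies (LI), (M), (ID) and (N) on $L^\infty$.
\end{proposition}

\begin{proof}
Conditions (LI) and (N) are clear. As functions of the law, $J_f$ and $V_q$ are affine minus convex. The logarithm of a positive affine functional is concave, and the essential supremum under a proper mixture is the larger of the two essential suprema. This gives (M) in all four cases.

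For $J_f$, (ID) follows from Fubini's theorem. The functionals $\Lambda_\nu$ and $H_\sigma$ are unchanged by shifts and additive over independent sums, so they satisfy (ID). Finally, $\E[q_i(Y+Z)\mid Y]=q_i(Y)+\tr(C_i\cov(Z))$. The last term is constant, so the law of total variance for $q_i(Y+Z)$ gives (ID) for $V_q$.
\end{proof}

\section{Characterization on bounded random vectors}\label{s:char}

Our main result is that these four families generate all solutions.

\begin{theorem}\label{thm:main}
For $\rho:L^\infty\to\R$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\rho$ satisfies (LI), (M) and (ID);
\item $\rho=J_f+V_q+\Lambda_\nu+H_\sigma$ for an admissible quadruple $(f,q,\nu,\sigma)$.
\end{enumerate}
In this case, the functionals $J_f$ and $V_q$ and the measures $\nu$ and $\sigma$ are uniquely determined by $\rho$.
\end{theorem}

For $d=1$ and $m=\E[X]$, the representation reads
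\begin{align*}
\rho(X)={}&\E[f(X)]-f(m)+c\,\var\big((X-x_0)^2\big)+\int\log\E\big[e^{a(X-m)}\big]\,\nu(\d a)\\
&+c_+(\esssup X-m)+c_-(m-\essinf X),
\end{align*}
with $x_0\in\R$ and $c,c_+,c_-\ge0$. Nonnegativity is a consequence of the axioms.

The proof, in Appendix~\ref{app:main}, has four stages. First, two independent noises can be added in either order. This symmetry shows that $\rho$ is additive up to a Jensen gap and a polynomial in the moments. Second, an additive functional extends to ratios of Laplace transforms, where concavity makes it differentiable and makes its derivative positive on suitable squares. This produces a L\'evy--Khintchine formula with L\'evy measure $\nu$. Third, the part that the derivative does not detect depends only on the convex hull of the support, which produces $\sigma$. Last, a finite-dimensional convexity argument yields $f$ and $q$.

Among Jensen gaps, mixture concavity is equivalent to nonnegativity and to convex-order consistency \citep[Proposition~1]{HW26}. Under (ID), neither of these can replace (M).

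\begin{example}
Let $d=1$, $m=\E[X]$ and $G=\E[e^{X-m}]\ge1$, and put
\[
\rho(X)=J_{\exp}(X)-m\log G=e^m(G-1)-m\log G.
\]
Both terms satisfy (ID), since $\log G$ is additive and mean-zero noise does not change $m$. For fixed $m$, the derivative in $G$ is $e^m-m/G>0$. Hence $\rho$ is nonnegative and increasing in convex order. For fixed $m>0$, however, $\rho$ is strictly convex in $G$, and $G$ is affine in the law. Thus (M) fails.
\end{example}

\section{Identifying special forms}\label{s:special}

Further properties of $\rho$ can be read off from its four components. We start with the two properties that most clearly distinguish the new solutions from Jensen gaps.

\begin{proposition}\label{prop:special}
Let $\rho=J_f+V_q+\Lambda_\nu+H_\sigma$ on $L^\infty$ for an admissible quadruple.
\begin{enumerate}[label=(\alph*)]
\item $X\le_{\rm cx}Y$ implies $\rho(X)\le\rho(Y)$ for all $X,Y\in L^\infty$ if and only if $V_q=0$.
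\item $\rho$ satisfies (BD) if and only if $V_q=0$, $\nu=0$ and $\sigma=0$.
\end{enumerate}
\end{proposition}

By part (a), no amount of curvature in $f$ can repair the violation of convex order caused by a nonzero $V_q$. Next, consider the following two conditions.
\begin{enumerate}[leftmargin=4em]
\item[(LocI)] Location invariance: $\rho(X+c)=\rho(X)$ for all $c\in\R^d$.
\item[(Add)] Additivity: $\rho(X+Y)=\rho(X)+\rho(Y)$ for independent $X$ and $Y$.
\end{enumerate}
For $d=1$, the only convex Jensen gaps on $L^\infty$ are multiples of the variance \citep[Proposition~1]{HW26}. Independent decomposition admits many more convex functionals. Convexity and quasi-convexity here refer to convex combinations of random vectors, not of laws.

\begin{theorem}\label{thm:additive}
For $\rho:L^\infty\to\R$ satisfying (LI) and (M), the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\rho$ satisfies (Add) and vanishes on constants;
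\item $\rho$ satisfies (ID) and (LocI);
\item $\rho$ satisfies (ID) and is quasi-convex;
\item $\rho$ satisfies (ID) and is convex;
\item $\rho(X)=\tr(C\,\cov(X))+\Lambda_\nu(X)+H_\sigma(X)$, where $C$ is positive semidefinite and $\nu,\sigma$ are as in Definition~\ref{def:adm}.
\end{enumerate}
\end{theorem}

Homogeneity selects a scale of functionals that runs from maximal deviations to the variance. They play the role that stable laws play among infinitely divisible laws.

\begin{proposition}\label{prop:hom}
Let $\rho\ne0$ be as in Theorem~\ref{thm:additive}(v), and let $\alpha\in\R$. Then $\rho(cX)=c^\alpha\rho(X)$ for all $c>0$ and $X\in L^\infty$ if and only if one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $\alpha=1$ and $\rho=H_\sigma$;
\item $1<\alpha<2$ and, for a finite positive measure $\gamma$ on $\Sph$,
\[
\rho(X)=\int_\Sph\int_0^\infty\log\E\big[e^{tu\cdot(X-\E[X])}\big]\,\frac{\d t}{t^{1+\alpha}}\,\gamma(\d u);
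\]
\item $\alpha=2$ and $\rho(X)=\tr(C\,\cov(X))$.
\end{enumerate}
\end{proposition}

The results of this section are proved in Appendix~\ref{app:special}.

\section{Extension to unbounded random vectors}\label{s:Lp}

We now return to the question of whether the models \eqref{eq:factor} force a Jensen gap. On $L^\infty$ they do not. On $L^p$, finiteness excludes $\Lambda_\nu$ and $H_\sigma$, and the answer changes at the fourth moment.

\begin{theorem}\label{thm:Lp}
Let $1\le p<\infty$. For $\rho:L^p\to\R$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\rho$ satisfies (LI), (M), (ID) and (N);
\item $\rho=J_f+V_q$, where $f$ and $q$ are as in Definition~\ref{def:adm}, $|f(x)|\le C(1+|x|^p)$ for some $C$, and $V_q=0$ if $p<4$.
\end{enumerate}
Consequently, (i) implies that \eqref{eq:DP} holds for all $X\in L^p$ and all $\G$ if and only if $p<4$.
\end{theorem}

The proof is in Appendix~\ref{app:Lp}. It uses no continuity axiom to pass from bounded to unbounded risks. The threshold at $p=4$ may be compared with the threshold at $p=2$ found by \citet{Wh26} for additive functionals. Each marks the point at which a variance becomes finite: that of $X$ in his case, and that of $X^2$ in ours.

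\section{Conclusion}\label{s:concl}

Restricting the decomposition principle to a factor plus independent noise enlarges its set of solutions in a way that can be described exactly. Among law-invariant, mixture-concave functionals of bounded risks, Jensen gaps are joined by variances of quadratic polynomials, cumulant generating functions and maximal deviations. Among finite nonnegative ones on $L^p$ with $1\le p<4$, no new solution appears.

Our proofs rely on additive noise and on outcomes ranging over all of $\R^d$. They do not cover multiplicative noise on positive outcomes, which is the natural setting for the excess growth rate. We also leave open the classification with convex-order consistency in place of mixture concavity.

\appendix
\renewcommand{\thelemma}{S.\arabic{lemma}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\providecommand{\theHequation}{}
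\renewcommand{\theHequation}{S.\arabic{equation}}

\section{Proofs of results in Section~\ref{s:char}}\label{app:main}

Let $\cM$ be the space of compactly supported finite signed measures on $\R^d$, and let $\cM_0$ be the subspace with zero mass and zero first moments. Let $\cP\subseteq\cM$ be the set of probability measures and $\cP_0$ the set of those with mean zero. For $\mu\in\cP$, the mean and covariance matrix are $m_\mu$ and $\Sigma_\mu$. A measure with a density is identified with that density. For $\tau\in\cM$, put
\[
P_\tau g(y)=\int g(y+z)\,\tau(\d z),\qquad \hat\tau(a)=\int e^{a\cdot x}\,\tau(\d x),\quad a\in\R^d.
\]
For functionals on $\cP$, the words \emph{concave} and \emph{affine} refer to mixtures, and \emph{additive} refers to convolution. In a polynomial in the moments, a moment of order $j$ is given \emph{weight} $j$. We fix $\phi\in\cP_0$ with a $C^\infty$ density supported in $\B_1$.

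Three elementary facts will be used.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item Every $\tau\in\cM_0$ is a multiple of a difference of two elements of $\cP_0$. Indeed, if $\tau\neq0$, then $\tau^+$ and $\tau^-$ have the same mass $c$ and barycenter $x$, and one can take $(\tau^\pm/c+\delta_{-x})/2$.
\item If $P_\zeta g=g$ for all $\zeta\in\cP_0$, then $g$ is affine. This is seen from two-point laws.
\item If $g\in C_c^\infty$ has vanishing moments of all orders less than $k$, then $g=\sum_{|\beta|=k}\partial^\beta g_\beta$ with $g_\beta\in C_c^\infty$. The case $k=1$ is the Poincar\'e lemma with compact supports. Iterating it gives this form up to a term $p(\partial)\phi$ with $\deg p<k$, and the Laplace transform near $0$ shows that $p=0$.
\end{enumerate}

Since the probability space is atomless, any two laws are realized by independent random vectors. Throughout Sections~\ref{ss:reduce}--\ref{ss:complete}, $\rho:\cP\to\R$ is concave and satisfies (ID).

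\subsection{Reduction to an additive functional}\label{ss:reduce}

For $\zeta\in\cP_0$, let $c_\zeta(y)=\rho(\delta_y*\zeta)$. Condition (ID) states that
\begin{equation}\label{eq:ID}
\rho(\mu*\zeta)-\rho(\mu)=\int c_\zeta\,\d\mu,\qquad\mu\in\cP.
\end{equation}
Taking $\mu=\delta_y*\xi$, and then exchanging $\xi$ and $\zeta$, gives
\begin{equation}\label{eq:cocycle}
c_{\xi*\zeta}=c_\xi+P_\xi c_\zeta,\qquad (P_\xi-1)c_\zeta=(P_\zeta-1)c_\xi,\qquad \xi,\zeta\in\cP_0.
\end{equation}

\begin{lemma}\label{le:reduce}
We have $\rho=J_f+\Pi+A$, where $f$ is continuous, $\Pi$ is a polynomial of weight at most $4$ in the moments of order at most $3$, and $A$ is additive. Moreover, there are $C^\infty$ functions $f_n\to f$, locally uniformly, such that each $\rho_n=J_{f_n}+\Pi+A$ is concave and satisfies (ID).
\end{lemma}

\begin{proof}
\emph{Step 1: averaging over shifts.} For $\xi\in\cP_0$, the functional $\rho^\xi(\mu)=\int\rho(\delta_x*\mu)\,\xi(\d x)$ is concave. By \eqref{eq:cocycle},
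\[
\rho^\xi(\delta_y*\zeta)=P_\xi c_\zeta(y)=c_\zeta(y)+(P_\zeta-1)c_\xi(y),
\]
that is,
\begin{equation}\label{eq:average}
\rho^\xi=\rho+J_{c_\xi}.
\end{equation}
Restrict this identity to laws on the vertices of a nondegenerate simplex. These laws are affinely parametrized by their means, so $c_\xi$ is a difference of concave functions on the simplex. Hence $c_\xi$ is continuous on $\R^d$.

\emph{Step 2: the generator.} We have $\partial_i\partial_j\phi\in\cM_0$. By (F1) and \eqref{eq:cocycle}, there are continuous functions $g_{ij}=g_{ji}$ with $P_{\partial_i\partial_j\phi}c_\zeta=(P_\zeta-1)g_{ij}$ for all $\zeta\in\cP_0$. Put $\psi=\phi*\phi$ and $G_{ij}=P_\phi g_{ij}$. Then $G$ is a smooth symmetric matrix field, and
\[
\nabla^2P_\psi c_\zeta=(P_\zeta-1)G.
\]
Differentiating and using (F2), we find that each $\partial_lG_{ij}-\partial_iG_{lj}$ is affine.

Let $G^{(2)}$ be the second-order Taylor polynomial of $G$ at $0$, and let $\widetilde G=G-G^{(2)}$. Each $\partial_l\widetilde G_{ij}-\partial_i\widetilde G_{lj}$ is affine and $O(|y|^2)$ at $0$, so it vanishes. Two applications of the Poincar\'e lemma give $\widetilde G=\nabla^2f_0$ with $f_0$ smooth. The matrix $(P_\zeta-1)G^{(2)}$ is constant in $y$ and linear in $\Sigma_\zeta$; call it $2\Theta(\Sigma_\zeta)$.

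Set $f=f_0-c_\psi$. By \eqref{eq:cocycle},
\[
\tilde c_\zeta:=c_\zeta-(P_\zeta-1)f=P_\psi c_\zeta-(P_\zeta-1)f_0.
\]
The Hessian of this function is $2\Theta(\Sigma_\zeta)$. Therefore
\begin{equation}\label{eq:quadratic}
(\rho-J_f)(\delta_y*\zeta)=\tilde c_\zeta(y)=A_0(\zeta)+y\cdot U(\zeta)+y^\top\Theta(\Sigma_\zeta)y
\end{equation}
for some maps $A_0:\cP_0\to\R$ and $U:\cP_0\to\R^d$.

\emph{Step 3: the coefficients.} Since $\rho-J_f$ satisfies (ID), the functions $\tilde c_\zeta$ satisfy \eqref{eq:cocycle}. Comparing coefficients shows that $U$ is additive and that
\[
A_0(\xi*\zeta)=A_0(\xi)+A_0(\zeta)+\tr(\Theta(\Sigma_\zeta)\Sigma_\xi).
\]
The last term is thus symmetric in $\xi$ and $\zeta$. Consequently,
\[
A(\delta_y*\zeta)=A_0(\zeta)-\tfrac12\tr(\Theta(\Sigma_\zeta)\Sigma_\zeta)
\]
defines an additive functional on $\cP$.

For fixed $y$, both $J_f(\delta_y*\zeta)$ and $\Sigma_\zeta$ are affine in $\zeta\in\cP_0$. Hence $A_0+y\cdot U$ is concave for every $y\in\R^d$, which forces $U$ to be affine. It therefore induces a linear map $\bar U$ on $\cM_0$ with $\bar U(\xi-\xi')=U(\xi)-U(\xi')$. Additivity gives $\bar U(\tau*\zeta)=\bar U(\tau)$ for $\zeta\in\cP_0$, and so $\bar U(\tau*\tau')=0$ for $\tau,\tau'\in\cM_0$.

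Suppose that the moments of $\tau$ of order at most $3$ vanish. By (F3), $\tau*\phi=\sum_{|\beta|=4}\partial^\beta g_\beta$. Thus $\tau*\phi*\phi$ is a sum of terms $\partial^{\beta'}g_\beta*\partial^{\beta''}\phi$ with $|\beta'|=|\beta''|=2$, and both factors lie in $\cM_0$. It follows that $\bar U(\tau)=\bar U(\tau*\phi*\phi)=0$. Hence $U(\zeta)=\bar U(\zeta-\delta_0)$ is linear in the second and third moments of $\zeta$. The first assertion follows from \eqref{eq:quadratic}, with
\[
\Pi(\delta_y*\zeta)=y\cdot U(\zeta)+y^\top\Theta(\Sigma_\zeta)y+\tfrac12\tr(\Theta(\Sigma_\zeta)\Sigma_\zeta).
\]

\emph{Step 4: smoothing.} Let $\phi_n$ be the image of $\phi$ under $x\mapsto x/n$, and put $f_n(y)=P_{\phi_n}f(y)+\Pi(\delta_y*\phi_n)$. These functions are smooth and converge to $f$ locally uniformly. Since $f+c_{\phi_n}=f_n+A(\phi_n)$, identity \eqref{eq:average} gives $\rho_n=\rho^{\phi_n}=\rho+J_{c_{\phi_n}}$. Thus $\rho_n$ is concave and satisfies (ID).
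\end{proof}

\subsection{An algebra of ratios of Laplace transforms}

Let $\cA$ be the set of functions on $\R^d$ of the form
\[
r=\hat\tau/\hat\mu,\qquad\mu\in\cP,\quad\tau\in\cM,\quad|\tau|\le C\mu\text{ for some }C.
\]
We call $(\mu,\tau)$ a \emph{representation} of $r$, and we let $\|r\|$ be the infimum of the constants $C$ over all representations. Convolving $\mu$ and $\tau$ with the same element of $\cP$ gives another representation. Hence finitely many elements have a common denominator, which may be chosen in $\cP_0$. It follows that $\cA$ is a unital algebra and that $\|\cdot\|$ is a submultiplicative norm dominating the supremum norm.

Put $\cI=\{r\in\cA:r(0)=0\}$, and let $\cI^k$ be the span of the products of $k$ elements of $\cI$. Fix $\lambda\in\cP_0$ with a continuous density that is strictly positive on $\B_2$, and define
\[
s=\hat\phi/\hat\lambda,\qquad e_0=1-s,\qquad e_i(a)=a_is(a)\quad(1\le i\le d),\qquad w=\sum_{i=0}^de_i^2.
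\]
Here $s\in\cA$ and all $e_i\in\cI$, since $(\lambda,-\partial_i\phi)$ represents $e_i$ for $i\ge1$. We write $\mathbf e=(e_1,\dots,e_d)$. The bounds $\hat\phi(a)\le e^{|a|}$, $\hat\lambda(a)\ge ce^{2|a|}$ and $(1-s)^2+s^2\ge1/2$ give
\begin{equation}\label{eq:sw}
0<s(a)\le Ce^{-|a|},\qquad w(a)\ge\tfrac12(|a|^2\wedge1).
\end{equation}

Let $\Delta$ be the set of unital algebra homomorphisms $\chi:\cA\to\R$ with $|\chi(r)|\le\|r\|$. It is compact under pointwise convergence. We view each $r\in\cA$ as the continuous function $\chi\mapsto\chi(r)$. These functions are dense in $C(\Delta)$ by the Stone--Weierstrass theorem. If $r$ has a representation with $0\le\tau\le C\mu$, then $\|C-r\|\le C$, so $r\ge0$ on $\Delta$.

Evaluation maps $\R^d$ continuously into $\Delta$, and injectively because $a_i=e_i(a)/s(a)$. We regard $\R^d$ as a subset of $\Delta$. By $\sigma$-compactness, it is a Borel subset with its usual Borel sets.

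\begin{lemma}\label{le:algebra}
\begin{enumerate}[label=(\alph*)]
\item The ideal $\cI$ is generated by $e_0,\dots,e_d$. In particular, $w>0$ on $\Delta\setminus\{0\}$.
\item An element $r=\hat\tau/\hat\mu$ of $\cA$ lies in $\cI^k$ if and only if $r(a)=O(|a|^k)$ at $0$, that is, if and only if the moments of $\tau$ of order less than $k$ vanish.
\item The function $s$ vanishes on $\Delta\setminus\R^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\mu\in\cP$ and $R>0$, and let $\tau\in\cM$ be supported in $\B_R$. The measure $\tau*\phi^{*n}$ is supported in $\B_{R+n}$, and its density is bounded by $\|\tau*\phi\|_\infty$. For large $n$, the density of $\mu*\lambda^{*n}$ is continuous and positive on that ball. Hence, for such $n$,
\begin{equation}\label{eq:absorb}
s^n\hat\tau/\hat\mu\in\cA,\qquad\|s^n\hat\tau/\hat\mu\|\le C_{n,\mu,R}\,\|\tau*\phi\|_\infty.
\end{equation}

(a) Let $r=\hat\tau/\hat\mu\in\cI$. By (F3), $\hat\tau\hat\phi=\sum_{i=1}^da_i\hat g_i$ with $g_i\in C_c^\infty$. Thus
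\begin{equation}\label{eq:hadamard}
r=(1-s^{n+2})r+\sum_{i=1}^de_ir_i,\qquad r_i=\frac{s^n\hat g_i}{\hat\lambda\hat\mu},
\end{equation}
and $r_i\in\cA$ for large $n$ by \eqref{eq:absorb}. As $1-s^{n+2}$ is a multiple of $e_0$, the first claim follows. If $\chi(w)=0$, then $\chi$ vanishes on every $e_i$, hence on $\cI$, so $\chi$ is evaluation at $0$.

(b) By \eqref{eq:hadamard}, $\cI=\cI^2+\operatorname{span}(e_1,\dots,e_d)$. By induction, each $r\in\cA$ is congruent modulo $\cI^k$ to a polynomial in $\mathbf e$ of degree less than $k$. Since $\mathbf e(a)=a+O(|a|^2)$, this polynomial is zero if $r(a)=O(|a|^k)$. The converse is clear.

(c) Suppose that $\chi(s)\ne0$. For $\tau\in\cM$, put $\tilde\chi(\tau)=\chi(s^n\hat\tau)/\chi(s)^n$ with $n$ large. This does not depend on $n$ and defines a unital homomorphism on $(\cM,*)$. By \eqref{eq:absorb}, $|\tilde\chi(\tau)|\le C_R\|\tau*\phi\|_\infty$ for $\tau$ supported in $\B_R$.

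The multiplicative function $x\mapsto\tilde\chi(\delta_x)$ is therefore continuous, so it equals $e^{a\cdot x}$ for some $a\in\R^d$. Every $\mu\in\cP$ is a weak limit of finitely supported laws $\mu_j$ in a fixed ball, and then $\mu_j*\phi\to\mu*\phi$ uniformly. Thus $\tilde\chi(\tau)=\hat\tau(a)$ on $\cM$. For $r=\hat\tau/\hat\mu\in\cA$, applying $\chi$ to $r\,s^n\hat\mu=s^n\hat\tau$ gives $\chi(r)=r(a)$.
\end{proof}

\subsection{A L\'evy--Khintchine formula for the derivative}

Let $A$ and $\rho_n$ be as in Lemma~\ref{le:reduce}. By additivity and injectivity of the Laplace transform,
\[
A(\hat\mu'/\hat\mu):=A(\mu')-A(\mu),\qquad\mu,\mu'\in\cP,
\]
is well defined and turns products into sums. In particular, $A(1+r)$ is defined for $r\in\cI$ with $\|r\|<1$. We shall repeatedly use
\begin{equation}\label{eq:semiconcave}
A(\mu)=\rho_n(\mu)-\int f_n\,\d\mu-S_n(\mu),\qquad S_n(\mu)=\Pi(\mu)-f_n(m_\mu).
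\end{equation}
Here $\rho_n$ is concave, the integral is affine, and $S_n$ is a smooth function of the moments of order at most $3$.

\begin{lemma}\label{le:LK}
For $r\in\cI$ with a representation $(\mu,\tau)$, the limits
\[
\ell(r)=\lim_{t\to0}\frac{A(1+tr)}t,\qquad
Q_n(\mu,\tau)=\lim_{t\to0}\frac{2\rho_n(\mu)-\rho_n(\mu+t\tau)-\rho_n(\mu-t\tau)}{t^2}
\]
exist. There are a positive measure $\nu$ on $\Delta\setminus\{0\}$ and a linear form $D(g)=\sum_{1\le|\beta|\le4}d_\beta\,\partial^\beta g(0)$ such that, for all such $r$, $(\mu,\tau)$ and all $n$,
\begin{align}
\int r^2\,\d\nu&\le Q_n(\mu,\tau),\label{eq:energy}\\
\ell(r)&=D(r)+\int\big(r-\nabla r(0)\cdot\mathbf e\big)\,\d\nu.\label{eq:LK}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: differentiability.} On a finite-dimensional subspace of $\cI$, choose a common denominator. By \eqref{eq:semiconcave}, $r\mapsto A(1+r)$ is a concave function plus a smooth function near $0$. It is therefore Lipschitz near $0$ and has one-sided directional derivatives $\ell(r)$. Working in the span of $r$, $r'$ and $rr'$, we obtain
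\[
A(1+tr)+A(1+tr')=A\big(1+t(r+r')+t^2rr'\big)=A\big(1+t(r+r')\big)+O(t^2).
\]
Thus $\ell$ is additive. It is also positively homogeneous, so it is linear and the derivative is two-sided.

Since $A(1+tr)+A(1-tr)=A(1-t^2r^2)=-t^2\ell(r^2)+o(t^2)$, the second limit exists, and
\begin{equation}\label{eq:Q}
0\le Q_n(\mu,\tau)=\ell(r^2)-\frac{\d^2}{\d t^2}S_n(\mu+t\tau)\Big|_{t=0}.
\end{equation}
By \eqref{eq:ID} for $\rho_n$, we have $Q_n(\mu*\zeta,\tau*\zeta)=Q_n(\mu,\tau)$ for $\zeta\in\cP_0$.

Let $v\in\cI^4$ have the representation $(\zeta,\kappa)$ with $\zeta\in\cP_0$. Then $(\mu*\zeta,\tau*\zeta-\kappa*\mu)$ represents $r-v$. The moments of $\kappa*\mu$ of order at most $3$ vanish, so this measure does not affect $S_n$. Hence
\begin{equation}\label{eq:perturb}
0\le Q_n(\mu*\zeta,\tau*\zeta-\kappa*\mu)=Q_n(\mu,\tau)-2\ell(rv)+\ell(v^2).
\end{equation}
Taking $r=0$ shows that $(u,v)\mapsto\ell(uv)$ is positive semidefinite on $\cI^4$.

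\emph{Step 2: growth of $\ell$ on powers.} Let $r\in\cI$ with $\|r\|<1/3$, and choose a representation with $|\tau|\le\mu/3$. The measure $\mu*\mu-2x\,\tau*\mu+\tau*\tau$ lies in $\cP$ for $|x|\le4/3$. By \eqref{eq:semiconcave}, $|A(1-2xr+r^2)|$ is therefore bounded by some $C_r$ for $x\in[-1,1]$. The factorization
\[
(1-r^k)^2=\prod_{j=1}^k\big(1-2\cos(2\pi j/k)\,r+r^2\big)
\]
gives $|A(1-r^k)|\le kC_r/2$. For $k\ge4$, the function $t\mapsto A(1-tr^k)$ is concave on $[0,1]$, because $S_n$ is constant along $\mu^{*k}-t\tau^{*k}$. Its derivative at $0$ is $-\ell(r^k)$. Consequently,
\begin{equation}\label{eq:growth}
\ell(r^k)\le-A(1-r^k)\le kC_r/2,\qquad k\ge4.
\end{equation}

\emph{Step 3: the measure.} For $v\in\cI^4$, put $L_v(r)=\ell(v^2r)$ for $r\in\cA$. This linear form is nonnegative on squares. For $r$ as in Step~2, the Cauchy--Schwarz inequality and \eqref{eq:growth} give
\[
|L_v(r^k)|\le\ell(v^4)^{1/2}\ell(r^{2k})^{1/2}=O(\sqrt k),\qquad k\ge4.
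\]
Iterating $L_v(r)^2\le L_v(1)L_v(r^2)$ gives $|L_v(r)|^{2^j}\le L_v(1)^{2^j-1}L_v(r^{2^j})$. Taking roots and letting $j\to\infty$, we get $|L_v(r)|\le L_v(1)$. By scaling, and by writing $r=r(0)+(r-r(0))$,
\[
|L_v(r)|\le7\|r\|\,L_v(1),\qquad r\in\cA.
\]

Apply this to $r^2$. It shows that multiplication by $r$ is a self-adjoint operator of norm at most $\sqrt7\|r\|$ on the Hilbert space obtained from $\cI^4$ with the form $\ell(uv)$. These operators commute. Every character of the $C^*$-algebra they generate induces a real unital homomorphism $\chi$ on $\cA$ with $|\chi(r)|\le\sqrt7\|r\|$. Applying this bound to powers of $r$ shows that $\chi\in\Delta$. By the spectral theorem, there are finite positive Radon measures $\nu_v$ on $\Delta$ with
\[
\ell(v^2r)=\int r\,\d\nu_v,\qquad r\in\cA,\ v\in\cI^4.
\]

By density of $\cA$ in $C(\Delta)$, we have $u^2\nu_v=v^2\nu_u$. Define $\nu=w^{-4}\nu_{w^2}$ on $\Delta\setminus\{0\}$. This measure does not depend on $n$, and $\nu_v=v^2\nu$ on $\Delta\setminus\{0\}$. Hence $\ell(v^2r)=\int v^2r\,\d\nu$ for $v\in\cI^4$ and $r\in\cI$. By polarization, every $r\in\cI^9$ is $\nu$-integrable, and
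\begin{equation}\label{eq:I9}
\ell(r)=\int r\,\d\nu,\qquad r\in\cI^9.
\end{equation}

\emph{Step 4: proof of \eqref{eq:energy}.} Let $\theta_j=\big(1-(1-w/\|w\|)^j\big)^4\in\cI^8$. Then $0\le\theta_j\uparrow1$ on $\Delta\setminus\{0\}$. Taking $v=r\theta_j$ in \eqref{eq:perturb} and using \eqref{eq:I9}, we find
\[
\int r^2(2\theta_j-\theta_j^2)\,\d\nu\le Q_n(\mu,\tau).
\]
Monotone convergence proves \eqref{eq:energy}. In particular, $\cI^2\subseteq L^1(\nu)$.

\emph{Step 5: proof of \eqref{eq:LK}.} For $r\in\cI$, we have $r-\nabla r(0)\cdot\mathbf e\in\cI^2$ by Lemma~\ref{le:algebra}(b). Thus \eqref{eq:LK} defines a linear form $D$ on $\cI$, and $D$ vanishes on $\cI^9$. Apply \eqref{eq:energy} to $r-v$ and use \eqref{eq:perturb} to obtain
\[
0\le Q_n(\mu,\tau)-\int r^2\,\d\nu-2D(rv)+D(v^2),\qquad r\in\cI,\ v\in\cI^4.
\]
If $D(v^2)=0$, replacing $v$ by its real multiples shows that $D(rv)=0$ for all $r\in\cI$. This applies to all $v\in\cI^5$, so $D$ vanishes on $\cI^6$. It then applies to all $v\in\cI^4$, so $D$ vanishes on $\cI^5$. By Lemma~\ref{le:algebra}(b), $D$ has the stated form.
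\end{proof}

\subsection{Functionals of the support}

For $\mu\in\cP$ and $u\in\Sph$, let $h_\mu(u)=\max\{u\cdot x:x\in\supp\mu\}$. Then $h_{\mu*\mu'}=h_\mu+h_{\mu'}$.

\begin{lemma}\label{le:support}
Let $T:\cP\to\R$ be additive, and suppose that $T(\mu')\le T(\mu)$ whenever $\mu'\le C\mu$ for some $C$. Then $T(\mu)=\int h_\mu\,\d\sigma$ for a finite positive measure $\sigma$ on $\Sph$.
\end{lemma}

\begin{proof}
Suppose that $h_{\mu'}\le h_\mu$. Then $\supp\mu'$ lies in the convex hull $K$ of $\supp\mu$. Choose $R$ with $K\subseteq\B_R$.

By Carath\'eodory's theorem, a point of $nK$ has the form $\sum_{i=0}^dnt_ix_i$ with $x_i\in\supp\mu$, $t_i\ge0$ and $\sum_it_i=1$. Round the numbers $nt_i$ up or down to integers with sum $n$. This shows that the point is within distance $(d+1)R$ of $\supp\mu^{*n}$.

Let $\eta\in\cP$ have a continuous density that is positive on $\B_{(d+1)R+1}$. The density of $\mu^{*n}*\eta$ is continuous and positive on $nK+\B_1$. This set supports the bounded density $(\mu')^{*n}*\phi$, so $(\mu')^{*n}*\phi\le C_n\,\mu^{*n}*\eta$. Hence
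\[
nT(\mu')+T(\phi)\le nT(\mu)+T(\eta)
\]
for every $n$, and $T(\mu')\le T(\mu)$.

It follows that $h_\mu-h_{\mu'}\mapsto T(\mu)-T(\mu')$ is a well-defined, additive and positive map on the vector space of differences of support functions. This space is a lattice that contains the constants and separates points, so it is dense in $C(\Sph)$. A positive additive map on it is continuous, hence linear. The Riesz representation theorem gives $\sigma$.
\end{proof}

\subsection{Completion of the proof}\label{ss:complete}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The implication (ii)$\Rightarrow$(i) is Proposition~\ref{prop:families}. Assume (i), and keep the notation above.

\emph{Step 1: integrating the derivative.} Let $\mu,\mu'\in\cP$ with $\mu'\le C\mu$. Put $\mu_t=(1-t)\mu+t\mu'$ and $r=\hat\mu'/\hat\mu-1$. Then $r\in\cI$ and $r\ge-1$ on $\Delta$. For $0\le t<1$, the function
\[
r_t=\frac{\hat\mu'-\hat\mu}{\hat\mu_t}=\frac r{1+tr}
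\]
belongs to $\cI$. The last equality also holds on $\Delta$, because $r_t(1+tr)=r$ in $\cA$. We have $\frac{\d}{\d t}A(\mu_t)=\ell(r_t)$, $\nabla r_t(0)=\nabla r(0)$ and $|r_t-r|\le r^2/(1-t)$. Integrating \eqref{eq:LK} therefore gives
\begin{equation}\label{eq:integrated}
A(\mu_t)-A(\mu)=D\big(\log(1+tr)\big)+\int\big(\log(1+tr)-t\,\nabla r(0)\cdot\mathbf e\big)\,\d\nu,\qquad0\le t<1.
\end{equation}

\emph{Step 2: $\nu$ is concentrated on $\R^d$.} Take $\mu=\lambda$ and $\mu'=\phi$, so that $r=s-1\in\cI^2\subseteq L^1(\nu)$. By \eqref{eq:semiconcave}, the left side of \eqref{eq:integrated} is bounded below as $t\uparrow1$. The term involving $D$ is bounded. Hence $\int(tr-\log(1+tr))\,\d\nu$ is bounded above. Its integrand is nonnegative, so Fatou's lemma yields
\[
\int(s-1-\log s)\,\d\nu<\infty.
\]
Thus $\nu(\{s=0\})=0$, and $\nu$ is concentrated on $\R^d\setminus\{0\}$ by Lemma~\ref{le:algebra}(c). The last display, \eqref{eq:sw} and $w\in L^1(\nu)$ together give $\int(|a|^2\wedge|a|)\,\nu(\d a)<\infty$.

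\emph{Step 3: the measure $\sigma$.} The vector $b=\int(a-\mathbf e(a))\,\nu(\d a)$ is now well defined. The functional
\[
T(\mu)=A(\mu)-\Lambda_\nu(\mu)-D(\log\hat\mu)-b\cdot m_\mu
\]
is additive. In Step~1 we have $1+tr=\hat\mu_t/\hat\mu$ and $t\nabla r(0)=m_{\mu_t}-m_\mu$. So \eqref{eq:integrated} says that $T(\mu_t)=T(\mu)$ for $t<1$.

By Lemma~\ref{le:reduce} and \eqref{eq:cgf}, $(\rho-T)(\mu_t)$ is continuous on $[0,1]$. Letting $t\uparrow1$ in $\rho(\mu_t)\ge(1-t)\rho(\mu)+t\rho(\mu')$ gives $T(\mu)\ge T(\mu')$. By Lemma~\ref{le:support}, $T(\mu)=\int h_\mu\,\d\sigma$, which differs from $H_\sigma(\mu)$ by a linear function of $m_\mu$. Moreover, $D(\log\hat\mu)$ is a linear combination of cumulants of order at most $4$. Therefore
\[
\rho_*:=\rho-\Lambda_\nu-H_\sigma=J_f+\Pi_*,
\]
where $\Pi_*$ is a polynomial of weight at most $4$ in the moments. By Proposition~\ref{prop:families}, $\rho_*$ satisfies (ID).

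\emph{Step 4: $\rho_*$ is concave.} Let $\mu$ be an interior point of a segment in $\cP$, and let $\tau$ be the difference of its endpoints. Then $(\mu,\tau)$ represents some $r\in\cI$. Along $\mu+t\tau$ with $|t|$ small, $H_\sigma$ is affine, and the second derivative of $\Lambda_\nu$ at $t=0$ is $-\int r^2\,\d\nu$. The functional $J_{f_n}+\Pi_*=\rho_n-\Lambda_\nu-H_\sigma$ is smooth on the closed segment. By \eqref{eq:energy}, its second derivative at $\mu$ is
\[
-Q_n(\mu,\tau)+\int r^2\,\d\nu\le0.
\]
So it is concave for each $n$, and so is its limit $\rho_*$.

\emph{Step 5: the form of $\rho_*$.} Write $m$, $M$ and $M_3$ for the tensors of first, second and third moments about the origin. Listing the monomials of weight at most $4$ gives $\rho_*(\mu)=\int g\,\d\mu-F$, with
\[
F=g_0(m)+F_{12}(m,M)+F_{22}(M,M)+F_{112}(m,m,M)+F_{13}(m,M_3).
\]
Here $g$ and $g_0$ are continuous, the other terms are multilinear, and $F_{22}$ is symmetric. The same formula holds for $J_{f_1}+\Pi_*$, with the same multilinear terms and with a smooth $g_0$.

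Let $\mu$ be uniform on $\B_1$. For any vector $x$ and symmetric $3$-tensor $x_3$, some polynomial multiple $\tau$ of $\mu$ has moments $0,x,0,x_3$ of orders $0,1,2,3$. The second derivative of $J_{f_1}+\Pi_*$ at $\mu$ in the direction $\tau$ is a function of $x$ minus $2F_{13}(x,x_3)$. It is nonpositive for every $x_3$, so $F_{13}=0$.

Convolution with $\zeta\in\cP_0$ preserves $m$ and adds $\Sigma_\zeta$ to $M$. By (ID), $F(m,M+\Sigma_\zeta)-F(m,M)$ is affine in $\mu$. Hence $F_{112}(m,m,\Sigma_\zeta)=0$ for all $m$ and $\zeta$, and this term vanishes as well.

The remaining function $F(m,M)$ is convex on the set $\{M\succeq mm^\top\}$ of attainable moments. Adding a multiple of the identity matrix to $M$ changes $F$ by an affine function, so $F$ is convex on the whole space. Thus $F_{22}(M,M)=\sum_{i=1}^k\tr(C_iM)^2$ with linearly independent symmetric matrices $C_i$.

If $\tr(C_iN)=0$ for all $i$, convexity between $(m,tN)$ and $(-m,-tN)$ gives
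\[
2g_0(0)\le g_0(m)+g_0(-m)+2tF_{12}(m,N)\qquad\text{for all }t\in\R,
\]
so $F_{12}(m,N)=0$. Consequently, $F_{12}(m,M)=2\sum_i(b_i\cdot m)\tr(C_iM)$ for some vectors $b_i$. Completing the squares yields
\begin{equation}\label{eq:squares}
F(m,M)=\bar f(m)+W(m,M),\qquad W(m,M)=\sum_{i=1}^k\big(\tr(C_iM)+b_i\cdot m\big)^2.
\end{equation}
By linear independence, $\bar f(m)=\min_MF(m,M)$, so $\bar f$ is convex. With $q_i(x)=x^\top C_ix+b_i\cdot x$, we have $W(m,M)=\sum_i(\int q_i\,\d\mu)^2$. Since $\rho_*$ vanishes on point masses, $g=\bar f+\sum_iq_i^2$. Hence $\rho_*=J_{\bar f}+V_q$, which proves (ii).

\emph{Step 6: uniqueness.} Take any representation as in (ii). If $(\mu,\tau)$ represents $v\in\cI^4$, then $J_f$, $V_q$ and $H_\sigma$ are affine along $\mu+t\tau$ for small $|t|$. The second derivative of $\rho$ at $t=0$ is therefore $-\int v^2\,\d\nu$. By polarization, $\rho$ determines $\int w^4r\,\d\nu$ for all $r\in\cA$. This determines the finite Radon measure $w^4\nu$ on $\Delta$, and hence $\nu$.

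If $h_\mu\ge0$, then $\rho((1-t)\delta_0+t\mu)\to\int h_\mu\,\d\sigma$ as $t\downarrow0$. Differences of nonnegative support functions are dense in $C(\Sph)$, so $\sigma$ is determined.

The remainder $J_f+V_q$ determines the function $F$ in \eqref{eq:squares} up to an affine function on $\{M\succeq mm^\top\}$. It therefore determines $F_{12}$ and $F_{22}$, and with them $W=F_{12}+F_{22}-\min_M(F_{12}+F_{22})$. Since $V_q(\mu)=\int W(x,xx^\top)\,\mu(\d x)-W(m,M)$, both $V_q$ and $J_f$ are determined.
\end{proof}

\section{Proofs of results in Section~\ref{s:special}}\label{app:special}

\begin{proof}[Proof of Proposition~\ref{prop:special}]
(a) The functionals $J_f$, $\Lambda_\nu$ and $H_\sigma$ are increasing in convex order, which gives sufficiency.

Suppose that $V_q\ne0$. Choose $\zeta\in\cP_0$ with $c=\sum_i\tr(C_i\Sigma_\zeta)^2>0$. For $t\ge1$, let $\zeta_t$ be the image of $\zeta$ under $x\mapsto tx$. Put $\mu=(\zeta_t+\delta_0)/2$ and $\mu'=(\zeta_t+\zeta)/2$, so that $\mu\le_{\rm cx}\mu'$.

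We have $J_f(\mu')-J_f(\mu)=J_f(\zeta)/2$ and $H_\sigma(\mu')=H_\sigma(\mu)$. Since $\hat\zeta\ge1$, we also have $\hat\mu'\le\hat\mu\hat\zeta$, and so $\Lambda_\nu(\mu')-\Lambda_\nu(\mu)\le\Lambda_\nu(\zeta)$. On the other hand,
\[
V_q(\mu')-V_q(\mu)=\frac12\sum_i\int q_i^2\,\d\zeta-\frac c4(2t^2+1).
\]
Thus $\rho(\mu')<\rho(\mu)$ for large $t$.

(b) Jensen gaps satisfy (BD). Conversely, apply (BD) to two groups with mean zero. This shows that $\rho$ is affine on $\cP_0$. Each of its four components is concave, so each is affine on $\cP_0$.

Consider the segment $(1-t)\delta_0+t\zeta$. The coefficient of $t^2$ in $V_q$ is $-\sum_i\tr(C_i\Sigma_\zeta)^2$. It vanishes for all $\zeta\in\cP_0$ only if $k=0$. For $\zeta=\phi$, we have $\hat\phi>1$ away from $0$ and $h_\phi>0$. Hence $\Lambda_\nu$ is strictly concave in $t$ unless $\nu=0$, and $H_\sigma$ jumps at $t=0$ unless $\sigma=0$.
\end{proof}

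\begin{proof}[Proof of Theorem~\ref{thm:additive}]
Statement (i) implies (LocI). Under (LocI), conditions (ID) and (Add) coincide, and (ID) implies that $\rho$ vanishes on constants. Thus (i)$\Leftrightarrow$(ii).

(ii)$\Rightarrow$(v). Use Theorem~\ref{thm:main}. Replacing $X$ by $X+c$ preserves each of the four families. By uniqueness, $J_f$ and $V_q$ are separately location invariant. The coefficient of $t^2$ in $V_q(X+tc)$ is $4\sum_i\var(c^\top C_iX)$. It vanishes for all $c$ and $X$, so $k=0$. By (F2), $f(\cdot+c)-f$ is affine for every $c$. The distributional Hessian of $f$ is therefore invariant under shifts, so it is a constant matrix $2C$. Convexity of $f$ makes $C$ positive semidefinite.

(v)$\Rightarrow$(iv)$\Rightarrow$(iii). Each term in (v) is convex and satisfies (ID), and convexity implies quasi-convexity.

(iii)$\Rightarrow$(ii). We use an argument from the proof of Proposition~1 in \citet{HW26}. By Theorem~\ref{thm:main}, $\rho\ge0$ and $t\mapsto\rho(X/t)$ is continuous for $t>0$. For $0<t<1$, the vector $X+c$ is a convex combination of $X/t$ and a constant. Hence $\rho(X+c)\le\rho(X/t)$. Letting $t\uparrow1$ gives $\rho(X+c)\le\rho(X)$. As $X$ and $c$ are arbitrary, equality holds.
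\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hom}]
Sufficiency follows from a change of variables. For necessity, let $\nu_c$ be the image of $\nu$ under $a\mapsto ca$, so that $\Lambda_\nu(cX)=\Lambda_{\nu_c}(X)$. Uniqueness in Theorem~\ref{thm:main} gives
\[
c^2C=c^\alpha C,\qquad c\,\sigma=c^\alpha\sigma,\qquad\nu_c=c^\alpha\nu\qquad\text{for all }c>0.
\]
By the last identity, for every Borel set $E\subseteq\Sph$ and $t>0$,
\[
\nu\{|a|>t,\ a/|a|\in E\}=t^{-\alpha}\,\nu\{|a|>1,\ a/|a|\in E\}.
\]
If $\nu\ne0$, then $\alpha>0$ and $\nu$ has the polar form $t^{-1-\alpha}\,\d t\,\gamma(\d u)$. Such a measure integrates $|a|^2\wedge|a|$ exactly when $1<\alpha<2$. Also, $C\ne0$ requires $\alpha=2$, and $\sigma\ne0$ requires $\alpha=1$.
\end{proof}

\section{Proofs of results in Section~\ref{s:Lp}}\label{app:Lp}

\begin{proof}[Proof of Theorem~\ref{thm:Lp}]
Under (ii), all expectations in the proof of Proposition~\ref{prop:families} for $J_f$ and $V_q$ are finite, so (i) holds. Assume (i). For laws with finite $p$-th moments, (M) and (N) give
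\begin{equation}\label{eq:dom}
\mu'\ge c\mu,\quad0<c\le1\quad\Longrightarrow\quad\rho(\mu')\ge c\rho(\mu).
\end{equation}

\emph{Step 1: bounded laws.} The functional $\rho$ is bounded on $\{\mu:\int|x|^p\,\d\mu\le1\}$. Otherwise this set would contain laws $\mu_n$ with $\rho(\mu_n)\ge4^n$, and \eqref{eq:dom} would give $\rho(\sum_{j\ge1}2^{-j}\mu_j)\ge2^n$ for all $n$. Let $C_0$ be a bound.

On $\cP$, write $\rho=J_f+V_q+\Lambda_\nu+H_\sigma$ by Theorem~\ref{thm:main}. Subtracting an affine function, we may assume that $f\ge0=f(0)$. For $|x|\ge1$, put $\varepsilon=|x|^{-p}$ and
\[
\xi_x=(1-\varepsilon)\delta_0+\tfrac\varepsilon2(\delta_x+\delta_{-x}).
\]
Each of the four nonnegative components is at most $C_0$ at $\xi_x$. We have
\begin{align*}
J_f(\xi_x)&=\tfrac\varepsilon2\big(f(x)+f(-x)\big),&
V_q(\xi_x)&\ge\varepsilon(1-\varepsilon)\sum_i(x^\top C_ix)^2,\\
H_\sigma(\xi_x)&=\int|u\cdot x|\,\sigma(\d u),&
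\Lambda_\nu(\xi_x)&=\int\log\big(1+\varepsilon(\cosh(a\cdot x)-1)\big)\,\nu(\d a).
\end{align*}
The first formula gives the growth bound on $f$. Let $x\to\infty$ along each ray, and use Fatou's lemma for $\Lambda_\nu$. We obtain $\sigma=0$ and $\nu=0$, and also $k=0$ if $p<4$.

Thus $\rho_*=J_f+V_q$ is finite and continuous on $L^p$ and satisfies (ID). The remainder $\rho^\circ=\rho-\rho_*$ satisfies (ID) and vanishes on $\cP$. It remains to show that $\rho^\circ=0$.

\emph{Step 2: $\rho^\circ$ is nonnegative, additive and continuous at $0$.} Let $\mu$ have a finite $p$-th moment. For large $n$, let $\mu_n$ be $\mu$ conditioned on $\B_n$. Then $\mu_n\to\mu$ in the Wasserstein distance of order $p$. By \eqref{eq:dom}, $\rho(\mu)\ge\mu(\B_n)\rho_*(\mu_n)\to\rho_*(\mu)$. Hence $\rho^\circ\ge0$.

Apply the second identity in \eqref{eq:cocycle} to $\rho^\circ$, with $\xi\in\cP_0$ and with $\zeta$ any centered law with a finite $p$-th moment. Its right side is zero. By (F2), $y\mapsto\rho^\circ(\delta_y*\zeta)$ is affine. It is nonnegative, so it is constant. Thus $\rho^\circ$ is location invariant, and (ID) shows that it is additive.

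Suppose that $\|X_n\|_p\to0$ but $\rho^\circ(X_n)\not\to0$. Passing to a subsequence and to independent copies, we may assume that the $X_n$ are independent, $\|X_n\|_p\le2^{-n}$ and $\rho^\circ(X_n)\ge c>0$. Then $\sum_nX_n\in L^p$. Additivity and nonnegativity give $\rho^\circ(\sum_nX_n)\ge jc$ for every $j$, a contradiction. So $\rho^\circ$ is continuous at $0$.

\emph{Step 3: $\rho^\circ$ vanishes.} Let $\mu$ have unbounded support, and write
\[
\mu=(1-\varepsilon_n)\mu_n+\varepsilon_n\mu_n',\qquad\varepsilon_n=\mu(\R^d\setminus\B_n).
\]
Choose $R$ with $\mu(\B_R)\ge1/2$, and let $\eta$ be uniform on $\B_{R+2}$. For $n\ge R$, the law $\mu_n*\phi$ gives mass at least $1/2$ to $\B_{R+1}$. The density of $\mu_n*\phi*\eta$ on $\B_1$ is therefore bounded below uniformly in $n$. Hence $\phi\le K\,\mu_n*\phi*\eta$ with $K$ independent of $n$.

For large $n$, define the probability measure
\[
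\kappa_n=(1-K\varepsilon_n)\delta_0+K\varepsilon_n\,\mu_n'*\eta.
\]
Then $\int|x|^p\,\d\kappa_n\to0$, and
\[
\mu_n*\phi*\kappa_n\ge(1-K\varepsilon_n)\,\mu_n*\phi+\varepsilon_n\,\mu_n'*\phi\ge(1-K\varepsilon_n)\,\mu*\phi.
\]
By \eqref{eq:dom} and Step~2,
\[
(1-K\varepsilon_n)\,\rho(\mu*\phi)\le\rho_*(\mu_n*\phi*\kappa_n)+\rho^\circ(\kappa_n)\longrightarrow\rho_*(\mu*\phi).
\]
Thus $\rho^\circ(\mu)=\rho^\circ(\mu*\phi)\le0$, which proves (ii).

For the last assertion, Jensen gaps satisfy \eqref{eq:DP} by the tower property. If $p\ge4$, the functional $\var(|X|^2)$ satisfies (i) but violates (BD), by Proposition~\ref{prop:special}(b).
\end{proof}

\end{document}
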